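\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bw}{\bar w}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Finite-Memory Near Optimality\\ under Infinite-Order Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leon and Kara showed that, for a control system driven by an infinite-order chain with exponentially decaying dependence on its past, a policy with memory $N$ is optimal up to an error exponentially small in $\sqrt N$. We give a short proof of their theorem. Their filter stability analysis is replaced by one backward induction on a centered test function, with no truncation of the noise kernel, no division of time into blocks, and no estimate for the Bayes update. Under the same assumptions, the resulting bound is at most theirs for every $N\ge1$, and it is exponentially small in $N$.
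\end{abstract}

\section{Introduction}
When the disturbances acting on a system are correlated in time, an optimal controller may need everything it has observed. We are concerned with how much is lost by keeping only the last $N$ steps. We work in the model of \cite{LK}, where
\[
x_{n+1}=f(x_n,u_n,w_n),\qquad n\ge0.
\]
The state, action and noise lie in standard Borel spaces $\mathbb X$, $\mathbb U$ and $\mathbb W$. The noise $(w_n)_{n\in\mathbb Z}$ is stationary, its past $\bw_n=(w_n,w_{n-1},\dots)$ has law $\Pi$, and $w_{n+1}$ has conditional law $\K(\cdot\mid\bw_n)$. The initial state is independent of the noise.

A policy $\gamma$ chooses $u_k=\gamma_k(I_k)$, where $I_k=(x_{[0:k]},u_{[0:k-1]})$. Its cost is $\E\sum_k\beta^kc(x_k,u_k)$, with $c$ bounded and $0<\beta<1$. The model data are Borel, while policies and test functions may be universally measurable. Since $I_k$ is a function of $x_0$ and $\bw_{k-1}$, every policy satisfies
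\begin{equation}\label{exo}
P(w_k\in\cdot\mid I_k,\bw_{k-1})=\K(\cdot\mid\bw_{k-1}).
\end{equation}
We use the norm $\|\mu-\nu\|_{TV}=\sup_{|g|\le1}|\int g\,d\mu-\int g\,d\nu|$.

\subsection{Literature Review}
The result we prove is \cite[Theorem 1]{LK}, and the proof given there is the only one we know. Following Kara and Y\"uksel \cite{KY}, it reduces the theorem to stability of the noise filter. Stability is then derived from three lemmas: a Bayes update at most doubles expected total variation, the kernel $\K$ is close to a kernel of order $M$, and that kernel contracts over blocks of length $M$. Balancing the errors leads to $M=\lfloor\sqrt N\rfloor$.

For hidden Markov models, exponential stability in expectation was obtained by McDonald and Y\"uksel \cite{MY} through Dobrushin coefficients, and by Demirci, Kara and Y\"uksel \cite{DKY} through Lipschitz test functions that depend on the observation. Both require regularity of the hidden transition kernel in total variation. The hidden chain $\bw_n$ has none, because distinct pasts give mutually singular laws for $\bw_{n+1}$.

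Our argument combines known ideas. Propagating a centered function backward in time underlies the backward map of Kim and Mehta \cite{KM,Mehta}, who track its variance. We track a Lipschitz constant instead, using the two-term estimate for chains with complete connections that goes back to Doeblin and Fortet \cite{DF}. The passage to costs is the usual telescoping of a Bellman equation, as in the performance difference identity of \cite{KL}.

\subsection{Contributions}
In Section~\ref{sec:filter}, we prove filter stability by a single induction (Proposition~\ref{prop:main}). It rests on two observations: the backward recursion preserves centering under the \emph{incorrectly initialized} filter, and a centered function is bounded by its Lipschitz constant. Together they turn the Doeblin--Fortet estimate into a contraction. In Section~\ref{sec:control}, we deduce \cite[Theorem 1]{LK} with an exponential rate. No lemma of \cite{LK} and no result on filter stability is used. Section~\ref{sec:learn} notes the consequence for learned policies.

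\section{The Finite-Memory Noise Filter}\label{sec:filter}
We write $w\bw$ for the sequence obtained by putting $w$ in front of $\bw$. For a law $\nu$ on noise sequences, $\nu\K$ is the law of $w\bw$ when $\bw\sim\nu$ and $w\sim\K(\cdot\mid\bw)$.

Suppose that $w\bw$ has law $\pi$. Let $\T(\cdot\mid x,u,\pi)$ be the law of $x'=f(x,u,w)$, and let $F(\pi,x',x,u)$ be the conditional law of $w\bw$ given $x'$. We fix any Borel version of $F$. By definition, for bounded measurable $G$,
\begin{multline}\label{bayes}
\int G\big(f(x,u,w),w\bw\big)\,\pi(dw,d\bw)\\
=\int\Big[\int G(x',\cdot)\,dF(\pi,x',x,u)\Big]\T(dx'\mid x,u,\pi).
\end{multline}
The true filter $\pi_k=P(\bw_k\in\cdot\mid I_k)$ obeys $\pi_{k+1}=F(\pi_k,x_{k+1},x_k,u_k)\K$, so $(x_k,\pi_k)$ is the state of a Markov decision process.

The finite-memory filter at time $n\ge N$ runs the same recursion on the window
\[
h_n=(x_{[n-N:n]},u_{[n-N:n-1]}).
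\]
Fix an arbitrary Borel family $\{\varrho_x\}_{x\in\mathbb X}$ of laws on noise sequences. Set $\hat\pi_{n-N}=\varrho_{x_{n-N}}$ and, for $n-N<k\le n$,
\begin{equation}\label{window}
\nu_k=F(\hat\pi_{k-1},x_k,x_{k-1},u_{k-1}),\qquad \hat\pi_k=\nu_k\K.
\end{equation}
Thus $\nu_k$ is the estimated law of $\bw_{k-1}$. It is a function of $I_k$, and $\nu_k^i$ denotes its value at $I_k=i$. Let $\hat p(\cdot\mid h_n)$ be the law of the first coordinate under $\hat\pi_n$. In the notation of \cite{LK}, this is $P^{\varrho_{x_{n-N}}}(w_n\in\cdot\mid h_n)$.

\subsection{Stability by Backward Induction}
Number the coordinates of a noise sequence $1,2,\dots$, starting from the most recent. Let $\delta_j$ be the supremum of $\|\K(\cdot\mid\bw)-\K(\cdot\mid\bw')\|_{TV}$ over pairs that differ only in coordinate $j$. The following is \cite[Assumption II.1]{LK}.

\begin{assumption}\label{ass}
For some $C>0$ and $\rho\in(0,1)$:

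(i) $\delta_j\le C\rho^j$ for all $j\ge1$.

(ii) For all $\bw,\bw'$, we have $\K(\cdot\mid\bw^{(m)})\to\K(\cdot\mid\bw')$ in total variation, where $\bw^{(m)}$ is $\bw$ with its first $m$ coordinates replaced by those of $\bw'$.

(iii) $\Delta:=2C\rho/(1-\rho)^2<1$.
\end{assumption}

We set
\[
\kappa:=\frac{C\rho}{1-\rho}=\frac{(1-\rho)\Delta}{2},\qquad \lambda:=\rho+\kappa<1.
\]
Let $d(\bw,\bw')=\rho^{\ell}$, where $\ell\in\{0,1,\dots,\infty\}$ is the length of the longest common initial segment of $\bw$ and $\bw'$. Then
\begin{equation}\label{shift}
d\le1,\qquad d(w\bw,w\bw')=\rho\,d(\bw,\bw').
\end{equation}
Changing the coordinates $j>\ell$ one at a time and passing to the limit by (ii) gives
\begin{equation}\label{lip}
\|\K(\cdot\mid\bw)-\K(\cdot\mid\bw')\|_{TV}\le\sum_{j>\ell}\delta_j\le\kappa\,d(\bw,\bw').
\end{equation}

\begin{prop}\label{prop:main}
Let Assumption~\ref{ass} hold and let $n\ge N\ge1$. For every policy $\gamma$ and every measurable $\varphi$ with $|\varphi|\le1$, the prediction error
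\[
Z=\varphi(I_n,w_n)-\int\varphi(I_n,w)\,\hat p(dw\mid h_n)
\]
satisfies $|\E Z|\le\kappa\lambda^{N-1}$.
\end{prop}

\begin{proof}
For a history $i$ at time $k$ with last state $x$, put $u=\gamma_k(i)$. Let $i^w=(i,u,f(x,u,w))$ be the next history when $w_k=w$. Define
\begin{align*}
g_n(i,\bw)&=\int\varphi(i,w)\big[\K(dw\mid\bw)-\hat p(dw\mid h)\big],\\
g_k(i,\bw)&=\int g_{k+1}(i^w,w\bw)\,\K(dw\mid\bw),
\end{align*}
where $h$ is the window of $i$ and $n-N<k<n$. By \eqref{exo}, $\E Z=\E\,g_k(I_k,\bw_{k-1})$ for $n-N<k\le n$.

Let $L_k=\kappa\lambda^{n-k}$. We claim that for these $k$ and all $i,\bw,\bw'$,
\begin{gather}
\int g_k(i,\cdot)\,d\nu_k^i=0,\label{center}\\
|g_k(i,\bw)-g_k(i,\bw')|\le L_k\,d(\bw,\bw').\label{glip}
\end{gather}
A function with mean zero is bounded in absolute value by its oscillation. As $d\le1$, these two properties therefore imply
\begin{equation}\label{sup}
|g_k|\le L_k,
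\end{equation}
and \eqref{sup} at $k=n-N+1$ proves the proposition.

For $k=n$, \eqref{center} holds because $\hat\pi_n=\nu_n\K$, and \eqref{glip} follows from \eqref{lip}. Suppose both hold at $k+1$. By \eqref{bayes} with $\pi=\nu_k^i\K$, and by \eqref{window}, the integral in \eqref{center} equals
\[
\int\Big[\int g_{k+1}\big((i,u,x'),\cdot\big)\,d\nu_{k+1}^{(i,u,x')}\Big]\T(dx'\mid x,u,\pi),
\]
which is zero. Next, write
\begin{align*}
&g_k(i,\bw)-g_k(i,\bw')\\
&=\int\big[g_{k+1}(i^w,w\bw)-g_{k+1}(i^w,w\bw')\big]\K(dw\mid\bw)\\
&\quad+\int g_{k+1}(i^w,w\bw')\big[\K(dw\mid\bw)-\K(dw\mid\bw')\big].
\end{align*}
In absolute value, the first term is at most $\rho L_{k+1}d(\bw,\bw')$ by \eqref{glip} and \eqref{shift}. The second is at most $\kappa L_{k+1}d(\bw,\bw')$ by \eqref{sup} and \eqref{lip}. Since $(\rho+\kappa)L_{k+1}=L_k$, the induction is complete.
\end{proof}

We now compare this bound with the loss constant of \cite{LK},
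\[
\mathcal E_N=\frac{\Delta^{m+1}}2+\frac{(m+2)C\rho^m}{(1-\rho)(1-\Delta)},\qquad m=\lfloor\sqrt N\rfloor.
\]

\begin{lemma}\label{lem:compare}
$\kappa\lambda^{N-1}\le\mathcal E_N$ for every $N\ge1$.
\end{lemma}

\begin{proof}
Let $t=\max\{\sqrt\rho,\Delta\}<1$. Then $\lambda\le t$, because
\[
1-\lambda=(1-\rho)(1-\tfrac\Delta2)\ge(1-t^2)(1-\tfrac t2)\ge1-t.
\]
Hence $\lambda^{N-1}\le\max\{\rho^{m-1},\Delta^m\}$: this is trivial for $m=1$, and for $m\ge2$ it follows from $N-1\ge2(m-1)\ge m$. Finally, $\kappa\rho^{m-1}=C\rho^m/(1-\rho)$ and $\kappa\Delta^m\le\Delta^{m+1}/2$.
\end{proof}

The rest of this section is not needed for Theorem~\ref{thm}.

\begin{corollary}\label{cor:tv}
Under Assumption~\ref{ass}, for $n\ge N\ge1$ and every policy,
\[
\E\big\|P(w_n\in\cdot\mid I_n)-\hat p(\cdot\mid h_n)\big\|_{TV}\le\kappa\lambda^{N-1}\le\mathcal E_N.
\]
\end{corollary}

\begin{proof}
Since $\mathbb W$ is standard Borel, the difference of the two kernels has a jointly measurable density with respect to their sum. Take $\varphi$ to be its sign.
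\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:compare} also gives
\[
\kappa\lambda^{N-1}\le\tfrac12\Delta^{\lfloor N/M\rfloor+1}+C\rho^M/(1-\rho)
\]
for all $1\le M\le N$. (If $\lfloor N/M\rfloor=1$, use $\lambda^r\le\rho^r+\Delta/2$, which follows inductively from $\lambda^{r+1}\le\rho\lambda^r+\kappa$.) This recovers \cite[Proposition II.1]{LK} for every block length, once the truncation error $v_M$ there is replaced by its estimate $C\rho^M/(1-\rho)$, as it is in $\mathcal E_N$.

Without that replacement, the bound stated there can fail. Take a one-point $\mathbb X$, a point mass prior, and binary Markov noise that repeats its last value with probability $\frac12+\epsilon$. With $\rho=\frac12$, $C=8\epsilon$ and $N=M=1$, we have $v_1=0$. The error is $2\epsilon$, while the stated bound is $512\epsilon^2$.
\end{remark}

\section{Near Optimality of Finite-Memory Policies}\label{sec:control}
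\subsection{The Approximate Model}
Let $\psi(h,u,w)$ be the window that follows $h$ under action $u$ and noise $w$, so that $h_{n+1}=\psi(h_n,u_n,w_n)$. The approximate model of \cite{LK} has state $h$, stage cost $c$, and transition operator
\[
\hat Pg(h,u)=\int g(\psi(h,u,w))\,\hat p(dw\mid h).
\]
Let $J^N_\beta$ be its optimal value function. As in \cite{LK}, $\gamma^N$ denotes an optimal stationary policy of this model; one always exists if $\mathbb U$ is finite.

We use two textbook facts about discounted Markov decision processes with Borel data and bounded cost \cite[Ch.~9]{BS}. First, the optimal value is universally measurable and solves the Bellman equation, in which an optimal stationary policy attains the infimum. Thus, with $x$ the last state in $h$,
\begin{equation}\label{bellman}
J_\beta^N(h)\le c(x,u)+\beta\hat PJ_\beta^N(h,u),
\end{equation}
with equality at $u=\gamma^N(h)$. Second, for each $\epsilon>0$ there is a nonrandomized policy that is $\epsilon$-optimal from every initial state.

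In the true system, the starting state at time $N$ is $s_N=(h_N,\Pi)$, where $h_N=I_N$. The cost of continuing with a policy $\gamma'$ is
\[
J_\beta(s_N,\gamma')=\E\Big[\sum_{n\ge N}\beta^{n-N}c(x_n,u_n)\,\Big|\,I_N\Big].
\]
The optimal cost is $J_\beta^*(s_N)$, and we write $J_\beta^N(s_N)=J_\beta^N(h_N)$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $N\ge1$. For every family of priors $\{\varrho_x\}$ and every policy $\gamma$ used at times $0,\dots,N-1$,
\begin{align*}
\E\big|J_\beta^*(s_N)-J_\beta^N(s_N)\big|&\le B_N,\\
\E\big|J_\beta(s_N,\gamma^N)-J_\beta^*(s_N)\big|&\le2B_N,
\end{align*}
where
\[
B_N:=\frac{\beta\|c\|_\infty}{(1-\beta)^2}\,\kappa\lambda^{N-1}\le\frac{\beta\|c\|_\infty}{(1-\beta)^2}\,\mathcal E_N.
\]
\end{theorem}

\begin{proof}
The last inequality is Lemma~\ref{lem:compare}. Write $V=J_\beta^N$, so that $|V|\le\|c\|_\infty/(1-\beta)$. Let $\sigma=\sigma(I_N)\in\{-1,1\}$ be measurable, and let $\gamma'$ be any continuation that follows $\gamma^N$ on the event $\{\sigma=1\}$. We show that
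\begin{equation}\label{signed}
\E\big[\sigma\,\big(J_\beta(s_N,\gamma')-V(h_N)\big)\big]\le B_N.
\end{equation}
With $Z_n=V(h_{n+1})-\hat PV(h_n,u_n)$, inequality \eqref{bellman} reads
\[
c(x_n,u_n)+\beta V(h_{n+1})-V(h_n)\ge\beta Z_n,\qquad n\ge N,
\]
with equality on $\{\sigma=1\}$. Multiplying by $\sigma\beta^{n-N}$ and summing gives, for either value of $\sigma$,
\[
\sigma\Big(\sum_{n\ge N}\beta^{n-N}c(x_n,u_n)-V(h_N)\Big)\le\sum_{n\ge N}\beta^{n-N+1}\sigma Z_n.
\]
Now $\sigma Z_n$ is the prediction error of the function
\[
\varphi(I_n,w)=\sigma(I_N)\,V\big(\psi(h_n,\gamma'_n(I_n),w)\big).
\]
So $\E[\sigma Z_n]\le\|V\|_\infty\kappa\lambda^{N-1}$ by Proposition~\ref{prop:main}, and \eqref{signed} follows.

For the first bound, let $\sigma=1$ exactly when $J_\beta^*(s_N)\ge V(h_N)$. On $\{\sigma=-1\}$, let $\gamma'$ follow an $\epsilon$-optimal policy of the true system. Then
\[
|J_\beta^*(s_N)-V(h_N)|\le\sigma\big(J_\beta(s_N,\gamma')-V(h_N)\big)+\epsilon.
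\]
Apply \eqref{signed} and let $\epsilon\to0$.

For the second, take $\gamma'=\gamma^N$ and let $\sigma=1$ exactly when $J_\beta(s_N,\gamma^N)\ge V(h_N)$. Then \eqref{signed} gives $\E|J_\beta(s_N,\gamma^N)-V(h_N)|\le B_N$, and we add the first bound.
\end{proof}

\begin{remark}[No memory]
Suppose that each prior has the form $\varrho_x=\varrho_x^-\K$, as $\Pi=\Pi\K$ does. Setting $\nu_{n-N}=\varrho^-_{x_{n-N}}$ lets the induction in Proposition~\ref{prop:main} run one step further. Theorem~\ref{thm} then holds for all $N\ge0$ with $\kappa\lambda^N$ in place of $\kappa\lambda^{N-1}$; note that $\kappa\le\Delta/2\le\mathcal E_0$.

For arbitrary priors the restriction $N\ge1$, which is also made in \cite[Proposition II.1]{LK}, is necessary. Take $\mathbb X=\mathbb W=\{0,1\}$, one action, $f=w$, $c=x$, noise identically $0$, and priors concentrated on $(1,1,\dots)$. At $N=0$ the two value functions differ by $\beta/(1-\beta)$. However, $C$ may be taken arbitrarily small, and $\mathcal E_0\to0$ as $C\to0$.
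\end{remark}

\subsection*{Discussion of the proof}
A forward comparison of two filters has to control how far each observation can move them apart. In \cite{LK} this costs a factor of two per block, and the blocks produce the square root. In Proposition~\ref{prop:main} the true filter never appears, and conditioning enters only through the identity \eqref{bayes}. Since \eqref{center} holds at every history, the priors need no absolute continuity assumption. Moreover, the proposition uses Assumption~\ref{ass} only through \eqref{lip}. The bounds $B_N$ and $2B_N$ thus remain valid without (iii), and they decay exponentially whenever $\Delta<2$.

\section{Consequence for Learning}\label{sec:learn}
For finite $\mathbb X$ and $\mathbb U$, and under an ergodicity assumption, \cite[Section IV]{LK} identifies the limit of Q-learning on windows with the optimal Q-function of the approximate model for one particular family $\{\varrho_x\}$. We do not reprove that convergence statement. Since Theorem~\ref{thm} holds for every family, the policy obtained from this limit has expected loss at most $2B_N$.

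\section{Conclusion}
The near optimality theorem of \cite{LK} follows from one backward induction and a telescoping sum. The Lipschitz constant of a centered test function shrinks by the factor $\rho+C\rho/(1-\rho)$ at each step, and the bound on the loss from finite memory decays at the same rate.

\end{document}
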